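# The Time Complexity of Model-free Feedback Optimization over Passive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many plant measurements and communication rounds distributed model-free feedback optimization requires. The unknown steady-state equations are local to the communication graph and strictly passive with phase at most $\theta<\pi/2$. Each agent knows its own smooth convex cost, and the reduced objective is smooth and strongly convex, with condition parameter $\kappa$. For affine plants, $\theta\ge\pi/6$ and relative accuracy $\epsilon\le1/25$, the optimal number of steps on every connected graph of maximum degree $\Delta$ and diameter $D$ is
$$\Theta\big(\Delta+\min\{D,\ \sqrt\kappa\,\sec^2\!\theta\,\log(1/\epsilon)\}\big).$$
For nonlinear plants the degree multiplies the optimization time: when $\theta\ge\pi/6$, $\kappa\ge4$, $\epsilon\le(20\kappa)^{-2}$ and $\Delta$ is large in terms of these parameters, the answer is $\Theta(\Delta\sqrt\kappa\log(1/\epsilon))$. The lower bounds allow randomization, exact measurements and unlimited messages. No step count depends on the number of agents or on a spectral gap.

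## I. Introduction

Online feedback optimization (OFO) drives a plant to an optimal steady state by running an optimization algorithm on live measurements [1]. Its gradient step needs the transposed input-output sensitivity. In a large network this matrix is unknown and usually dense.

Model-free controllers replace it with random exploration [2]. Distributed versions must also spread the cost values, through a table with one entry per agent [3] or through the consensus queue of Wang, He, Belgioioso, Bolognani and Dörfler [4]. The latter controller reaches a neighborhood of the optimum, with guarantees that degrade as the network grows or mixes more slowly. This leaves open which features of a network make the task hard, and how much the missing model costs.

We answer both questions for plants whose steady state obeys local, strictly passive balance equations. This class is narrower than the black-box class of [4], and we let each agent differentiate its own cost. It contains the power grid studied in [4], as well as nonlinear and non-reciprocal networks. We assume no spatial decay of the sensitivity.

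In the parameter ranges given in the abstract, we obtain matching upper and lower bounds with two consequences.

- For affine plants, the missing model costs $\Theta(\Delta)$ steps once. Conditioning and non-reciprocity then cost their product $\sqrt\kappa\sec^2\theta$ per digit of accuracy, until the diameter is reached.
- For nonlinear plants of large degree, the factor $\Delta$ must be paid at every accelerated iteration, even by a centralized controller.

We are not aware of earlier matching bounds for this problem.

Several ingredients have precedents. Sparse inverse sensitivities underlie model-based voltage control [5], and they can be fitted by regression [6]. A reciprocal plant evaluates its own adjoint [7]. Extensions to non-reciprocal plants use a known similarity transformation [8], [9] or modify the plant's dynamics [10]. Our adjoint routine is a sampled, accelerated relative of [10]. Its analysis uses matrix phases [11] and the Chebyshev form of certain Faber polynomials [12]. The outer loop is a standard accelerated method [13], to which we add a second-order form of error feedback [14] that removes a logarithmic overhead.

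The affine lower bound uses information propagation along a path, as in [15], but must also account for signaling through the plant. The nonlinear lower bound uses Wigner matrices, as does the gradient-query bound of [16]. We handle scalar measurements with a complex-valued martingale.

## II. Problem Formulation and Preliminaries

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ agents, with maximum degree $\Delta$ and diameter $D$. The set $\mathcal N_i$ contains $i$ and its neighbors. We write $w(i)$ for the $i$-th entry of $w$. Norms are Euclidean or spectral unless marked, and $\|x\|_S^2=x^\top Sx$.

### A. Problem Formulation

Agent $i$ sets $u(i)$ and measures $y(i)$. At steady state,
$$u(i)=g_i\big((y(j))_{j\in\mathcal N_i}\big),\qquad i=1,\dots,N. \tag{1}$$
The map $g:\mathbb R^N\to\mathbb R^N$ is unknown and includes any constant disturbance.

**Assumption 1.** The Jacobian $A(y)$ of $g$ is $\Lambda$-Lipschitz and has norm at most $\Lambda$. For some $\theta\in[0,\pi/2)$, all $y$ and all $\zeta\in\mathbb C^N$,
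$$\operatorname{Re}\zeta^*A\zeta\ge\|\zeta\|^2,\qquad |\operatorname{Im}\zeta^*A\zeta|\le\tan\theta\,\operatorname{Re}\zeta^*A\zeta .$$

The first inequality is strict passivity, normalized by scaling $y$. The second bounds the phase, and $\theta=0$ means reciprocity. Since $g$ is strongly monotone, it has a global inverse $h$. The sensitivity $H=A^{-1}$ satisfies $\|H\|\le1$.

Given closed intervals $\mathcal U_i$, possibly unbounded, the task is
$$\min_{u\in\mathcal U=\prod_i\mathcal U_i}F(u):=\Phi(u,h(u)),\qquad \Phi(u,y)=\sum_i\Phi_i(u(i),y(i)). \tag{2}$$

**Assumption 2.** Each $\Phi_i$ is convex and $\ell$-smooth on $\mathbb R^2$. On $\mathcal U$, the function $F$ is $m$-strongly convex and $2\ell$-smooth, with $\kappa=\ell/m\ge1$. The initial input $u_0\in\mathcal U$ satisfies $\|\nabla\Phi(u_0,h(u_0))\|\le mR$.

For affine $g$, the smoothness of $F$ is automatic. We denote the minimizer by $u^*$.

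As in [4], the plant settles within one **step**. In each step every agent applies a real input, measures its output, and then exchanges messages with its neighbors. Exploratory inputs may leave $\mathcal U$. Measurements are exact unless stated otherwise.

Agent $i$ knows $\Phi_i$, $\mathcal U_i$, $u_0(i)$, the graph, and the constants in the assumptions. After $T$ steps it announces $\hat u(i)$. A controller is **$\epsilon$-accurate** on a class of instances if, on each of them,
$$\mathbb P\big(\|\hat u-u^*\|\le\epsilon R\big)\ge3/4 .$$

Given $(\mathcal G,\kappa,\theta,\epsilon)$, let $T_{\rm aff}$ be the least number of steps of an $\epsilon$-accurate controller for all affine instances satisfying Assumptions 1–2. Define $T_{\rm nl}$ likewise without the restriction to affine plants. These minima range over all measurable controllers, with shared randomness and unlimited messages.

### B. Gradient Computation

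At an operating point $v$, we have $\nabla F(v)=\nabla_u\Phi+H^\top\lambda$ with $\lambda=\nabla_y\Phi$. Only the product $H^\top\lambda$ is nonlocal. Once $h(v)$ has been measured, one further step gives each agent its entry of
$$\mathcal P(w)=\big(h(v+\delta w)-h(v)\big)/\delta .$$
For affine plants, $\mathcal P(w)=Hw$. We use two routines, each of which sends one scalar per neighbor per step.

**Identify** ($\Delta+1$ steps). The agents draw independent $\xi_l\sim\mathcal N(0,I)$, measure $\eta_l=\mathcal P(\xi_l)$, and share the entries with their neighbors. Agent $i$ solves
$$\sum_{j\in\mathcal N_i}\hat A_{ij}\eta_l(j)=\xi_l(i),\qquad l=1,\dots,|\mathcal N_i|. \tag{3}$$
For affine plants, the restrictions of the $\eta_l$ to $\mathcal N_i$ are independent nondegenerate Gaussian vectors. Hence $\hat A=A$ almost surely.

**Adjoint**$(b)$ ($n$ steps). Put $s=\sin\theta$, $\omega_0=0$, $\omega_1=2s^2$, and $\omega_t=s^2$ for $t\ge2$. From $q_0=0$, iterate
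$$\varrho_t=b-\hat A^\top q_t,\qquad q_{t+1}=q_t+\mathcal P(\varrho_t-\omega_t\varrho_{t-1}), \tag{4}$$
and return $(q_n,\varrho_n)$. To form the residual, agent $i$ sends $\hat A_{ij}q_t(i)$ to neighbor $j$.

**Lemma 1.** *Let Assumption 1 hold and $S=(A+A^\top)/2$. Then $\|H^\top b\|_S\le\|b\|$. Suppose that (4) runs with $\hat A=A$ and $\mathcal P=H$, and that an error $f_t$ is added to $q_{t+1}$. Then, for $t\ge1$,*
$$\|H^\top b-q_t\|_S\le2s^t\|H^\top b\|_S+4\sec^4\!\theta\,\max_{j<t}\|f_j\|_S .$$

*Proof.* See Appendix A. ∎

## III. Design of the Distributed Controller

Set $\beta=1/(2\sqrt\kappa)$ and $x_0=z_0=u_0$. Iteration $k=0,\dots,K-1$ applies
$$v_k=(x_k+\beta z_k)/(1+\beta),$$
measures $y_k$, and evaluates $\lambda_k=\nabla_y\Phi(v_k,y_k)$. It then computes an estimate $p_k$ of $H^\top\lambda_k$ and updates
$$\begin{aligned}
w_k&=(1-\beta)z_k+\beta v_k,\\
z_{k+1}&=\operatorname{Proj}_{\mathcal U}\big[w_k-\tfrac\beta m\big(\nabla_u\Phi(v_k,y_k)+p_k\big)\big],\\
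x_{k+1}&=(1-\beta)x_k+\beta z_{k+1}.
\end{aligned} \tag{5}$$
These updates act entrywise and keep $x_k,z_k,v_k$ in $\mathcal U$. The output is $\hat u=x_K$.

### A. Affine Setting

Identify runs once, at $v_0$. Starting from $p_{-1}=\lambda_{-1}=r_{-1}=r_0=0$, the agents compute
$$\begin{aligned}
b_k&=\lambda_k-\lambda_{k-1}+(2-\beta)r_k-(1-\beta)r_{k-1},\\
(q,r_{k+1})&=\mathrm{Adjoint}(b_k),\qquad p_k=p_{k-1}+q .
\end{aligned} \tag{6}$$
Feeding back the last two residuals makes the gradient errors telescope. Each call therefore needs only a fixed relative accuracy, independent of $\kappa$ and $\epsilon$.

### B. Nonlinear Setting

The Jacobian changes with the operating point. Identify therefore runs at every $v_k$, and $p_k$ is the first output of $\mathrm{Adjoint}(\lambda_k)$.

## IV. Performance Guarantees

All constants hidden in $O$, $\Omega$ and $\Theta$ in this section are absolute.

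### A. Affine Setting

**Theorem 1.** *Let Assumptions 1–2 hold with $g$ affine, and choose $n\ge1$ with $s^n\le1/60$. For any $\delta>0$, the controller (5)–(6) almost surely satisfies*
$$\|x_k-u^*\|^2\le5R^2\Big(1-\frac1{2\sqrt\kappa}\Big)^k .$$
*With $n=\lceil9\sec^2\theta\rceil$ and $\epsilon\in(0,1)$, it is $\epsilon$-accurate within*
$$\Delta+1+11\sec^2\!\theta\,\big\lceil2\sqrt\kappa\ln(5/\epsilon^2)\big\rceil\quad\text{steps.}$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *Let $\theta\in[\pi/6,\pi/2)$, $\kappa\ge1$ and $\epsilon\le1/25$. On every connected graph,*
$$T_{\rm aff}>\frac\Delta4,\qquad T_{\rm aff}+1>\frac18\min\big\{D,\ \sqrt\kappa\sec^2\!\theta\,\ln(1/\epsilon)\big\}.$$
*The first bound also holds for centralized controllers. The second also holds when all agents know $g$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Under the conditions of Theorem 2,*
$$T_{\rm aff}=\Theta\Big(\Delta+\min\big\{D,\ \sqrt\kappa\sec^2\!\theta\,\log(1/\epsilon)\big\}\Big).$$

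*Proof.* After one measurement and Identify, each agent knows its own equation (1). In $D$ more steps the agents can flood all equations, costs and constraints, and then solve (2) exactly. Combine this bound of $\Delta+2+D$ with Theorems 1 and 2. ∎

Only the flooding branch uses long messages. When $D\ge\sqrt\kappa\sec^2\theta\log(1/\epsilon)$, scalar messages attain the optimal order.

### B. Nonlinear Setting

**Theorem 3.** *Let Assumptions 1–2 hold and $\epsilon,\chi\in(0,1/2]$. Set*
$$K=\lceil4\sqrt\kappa\ln(8/\epsilon^2)\rceil,\qquad n=\lceil2\sec^2\!\theta\,\ln(60\kappa/\epsilon)\rceil,$$
$$\Xi=N+\Lambda+\sec\theta+\ell+m^{-1}+R+R^{-1}+\epsilon^{-1}+\chi^{-1}.$$
*There is an absolute constant $C$ such that, for $0<\delta\le\Xi^{-C}$, the controller of Section III-B gives $\|x_K-u^*\|\le\epsilon R$ with probability at least $1-\chi$. It uses*
$$K(\Delta+2+n)=O\Big(\big(\Delta+\sec^2\!\theta\log(\kappa/\epsilon)\big)\sqrt\kappa\log(1/\epsilon)\Big)$$
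*steps. The conclusion persists under measurement errors of norm at most $\delta^2$ that do not anticipate future probes.*

*Proof.* See Appendix D. ∎

Thus $N$ and $\Lambda$ affect the required precision but not the number of steps. The next result shows that the cost of repeated identification cannot be avoided at large degree.

**Theorem 4.** *Let $\theta\in[\pi/6,\pi/2)$, $\kappa\ge4$ and $\epsilon\le(20\kappa)^{-2}$. There is a threshold $\Delta_0(\kappa,\epsilon)$ such that, on every connected graph with $\Delta\ge\Delta_0$,*
$$T_{\rm nl}=\Omega\big(\Delta\sqrt\kappa\log(1/\epsilon)\big).$$
*This bound also holds for centralized controllers.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Under the conditions of Theorem 4, if also $\Delta\ge\sec^2\theta\,\ln(1/\epsilon)$, then*
$$T_{\rm nl}=\Theta\big(\Delta\sqrt\kappa\log(1/\epsilon)\big).$$

*Proof.* Combine Theorems 3 and 4, using $\chi=1/4$ and $\kappa\le1/\epsilon$. ∎

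**Remark 1.** The instance behind Theorem 4 is an exact function-value oracle on $\mathbb R^\Delta$. For smooth strongly convex optimization with such an oracle, Wu et al. [17] prove a lower bound of order $\Delta\sqrt\kappa$, which is one accuracy logarithm below their upper bound. Appendix E supplies that logarithm for randomized algorithms when the dimension is sufficiently large.

## V. Application in Voltage Control and Transport

Consider the direct current grid of [4], with dissipative droop conductances $G\succeq I$ and line conductances $c_{ij}>0$. Eliminating the line currents gives (1) with $A=G+\mathcal L$, where $\mathcal L$ is the weighted Laplacian. Hence $\theta=0$, and $n=1$ suffices.

The quadratic cost of [4] has $m=\ell=1$. Theorem 1 gives accuracy $\epsilon$ in
$$\Delta+1+2\lceil\log_2(5/\epsilon^2)\rceil$$
steps, for any number of buses and any line resistances.

Directed transport adds a skew-symmetric matrix $J$ supported on the edges. Suppose that $\sum_jJ_{ij}^2/c_{ij}\le2G_{ii}\tan^2\theta$ at each node. By Cauchy–Schwarz,
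$$\begin{aligned}
|\zeta^*J\zeta|&\le2\sum_{\{i,j\}}|J_{ij}|\,|\zeta_i-\zeta_j|\min(|\zeta_i|,|\zeta_j|)\\
&\le2\tan\theta\sqrt{(\zeta^*\mathcal L\zeta)(\zeta^*G\zeta)}\le\tan\theta\;\zeta^*(G+\mathcal L)\zeta .
\end{aligned}$$
So the phase can be bounded node by node.

For example, take convection and diffusion on an $M\times M$ mesh, with $G=I$, $c_{ij}=M^2$ and $|J_{ij}|\le M$. Then $\sec^2\theta=3$ is admissible for every $M$. At fixed $\kappa$ and $\epsilon$, the controller finishes on large meshes before a message could cross the network, because the plant carries the long-range signals.

## VI. Conclusion

For local, strictly passive plants with phase bound $\theta\ge\pi/6$, we determined the time complexity of model-free OFO on every connected graph in the affine case. In the nonlinear case we did so at high accuracy and large degree. The upper bounds hold for all $\theta<\pi/2$.

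Matching lower bounds for nearly reciprocal plants remain open, as does the exact order for nonlinear plants of small degree. Persistent measurement noise and plants that do not settle within a step also require further work.

## Appendix

### A. Proofs of the Supporting Lemmas

*Proof of Lemma 1.* For $p=H^\top b$, the bound $S\succeq I$ gives $\|p\|_S^2=p^\top b\le\|p\|_S\|b\|$. This is the first claim.

Write $A=S^{1/2}(I+\Gamma)S^{1/2}$, where $\Gamma$ is skew-symmetric and $\|\Gamma\|\le\tan\theta$. For $M=HA^\top$,
$$S^{1/2}MS^{-1/2}=(I+\Gamma)^{-1}(I-\Gamma).$$
This matrix is unitary, with eigenvalues $z=e^{2\mathrm i\phi}$, $|\phi|\le\theta$. The error $\tilde q_t=H^\top b-q_t$ obeys
$$\tilde q_{t+1}=(I-M)\tilde q_t+\omega_tM\tilde q_{t-1}-f_t .$$

If $s=0$, then $M=I$ and the claim is immediate. Otherwise put $\mu=-\mathrm ise^{\mathrm i\phi}$ and $x=\sin\phi/s\in[-1,1]$. Then $1-z=2\mu x$ and $s^2z=-\mu^2$, so each mode follows a scaled Chebyshev recurrence.

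Let $T_t$ and $U_t$ be the Chebyshev polynomials of the first and second kind. The choice $\omega_1=2s^2$ makes the multiplier of $\tilde q_0$ equal to $2\mu^tT_t(x)$ for $t\ge1$. The multiplier of $-f_{t-1-j}$ is $\mu^jU_j(x)$. These have modulus at most $2s^t$ and $(j+1)s^j$, respectively. Finally, $\sum_j(j+1)s^j=(1-s)^{-2}\le4\sec^4\theta$. ∎

For the outer loop, let $\mathcal B(x,v)=F(x)-F(v)-\langle\nabla F(v),x-v\rangle$, and define
$$\begin{aligned}
e_k&=\nabla F(v_k)-\nabla_u\Phi(v_k,y_k)-p_k,\\
V_k&=F(x_k)-F(u^*)+\tfrac m2\|z_k-u^*\|^2,\\
Q_k&=\tfrac12\mathcal B(x_k,v_k)+\tfrac m4\|z_{k+1}-w_k\|^2+\tfrac m4\|w_k-z_k\|^2 .
\end{aligned}$$

**Lemma 2.** *Under Assumptions 1–2, $V_0\le2mR^2$ and*
$$V_{k+1}\le(1-\beta)V_k-Q_k+\beta\langle e_k,z_{k+1}-u^*\rangle. \tag{7}$$

*Proof.* We have $\|\nabla F(u_0)\|\le\sqrt2mR$. Strong convexity gives
$$m\|u_0-u^*\|^2\le V_0\le\langle\nabla F(u_0),u_0-u^*\rangle,$$
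which proves the first claim.

From (5), $x_{k+1}-v_k=\beta(z_{k+1}-w_k)$. Also $\ell\beta^2=m/4$. Smoothness and strong convexity therefore yield
$$\begin{aligned}
F(x_{k+1})\le{}&(1-\beta)\big[F(x_k)-\mathcal B(x_k,v_k)\big]+\beta\big[F(u^*)-\tfrac m2\|v_k-u^*\|^2\big]\\
&+\beta\langle\nabla F(v_k),z_{k+1}-u^*\rangle+\tfrac m4\|z_{k+1}-w_k\|^2 .
\end{aligned}$$
The projection inequality gives
$$\beta\langle\nabla F(v_k)-e_k,z_{k+1}-u^*\rangle\le\tfrac m2\big(\|w_k-u^*\|^2-\|z_{k+1}-u^*\|^2-\|z_{k+1}-w_k\|^2\big).$$
Since $\beta\le1/2$,
$$\|w_k-u^*\|^2\le(1-\beta)\|z_k-u^*\|^2+\beta\|v_k-u^*\|^2-\|w_k-z_k\|^2 .$$
Combining the three inequalities proves (7). ∎

### B. Proof of Theorem 1

We work on the almost sure event $\hat A=A$. Induction in (6) gives $A^\top p_k=\lambda_k+(1-\beta)r_k-r_{k+1}$. With $E_k=H^\top r_k$, this reads
$$e_k=E_{k+1}-(1-\beta)E_k .$$

Put $\alpha_k=\|E_k\|_S^2/\ell$ and $\tilde V_k=V_k-\beta\langle E_k,z_k-u^*\rangle$. Since $\|z_{k+1}-z_k\|^2\le8Q_k/m$, inequality (7) implies
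$$\begin{aligned}
\tilde V_{k+1}&\le(1-\beta)\tilde V_k-Q_k+\beta\|E_k\|\,\|z_{k+1}-z_k\|\\
&\le(1-\beta)\tilde V_k-\tfrac12Q_k+\alpha_k .
\end{aligned} \tag{8}$$

Next we bound the change in $\lambda_k$. Because $h$ is affine, $\mathcal B(x,v)$ is also the Bregman divergence of $\Phi$ between $(x,h(x))$ and $(v,h(v))$. Convexity and $\ell$-smoothness of $\Phi$ give
$$\|\nabla_y\Phi(x,h(x))-\nabla_y\Phi(v,h(v))\|^2\le2\ell\,\mathcal B(x,v).$$
Moreover, $\mathcal B(x_k,v_k)\le2Q_k$ and $\mathcal B(x_k,v_{k-1})\le\ell\|x_k-v_{k-1}\|^2\le Q_{k-1}$. Comparing both $\lambda_k$ and $\lambda_{k-1}$ with the gradient at $x_k$, we obtain
$$\|\lambda_k-\lambda_{k-1}\|^2\le\ell(8Q_k+4Q_{k-1}).$$
This also holds at $k=0$ if we set $Q_{-1}=mR^2/4$.

Since $E_{k+1}=H^\top b_k-q$ in (6), Lemma 1 gives
$$\|E_{k+1}\|_S\le\tfrac1{30}\big(\|\lambda_k-\lambda_{k-1}\|+2\|E_k\|_S+\|E_{k-1}\|_S\big).$$
By Cauchy–Schwarz,
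$$4\alpha_{k+1}\le\tfrac1{32}\big(8Q_k+4Q_{k-1}+\alpha_k+\alpha_{k-1}\big). \tag{9}$$

Define $\Psi_k=\tilde V_k+4\alpha_k+\frac12\alpha_{k-1}+\frac14Q_{k-1}$. Inequalities (8) and (9) give
$$\Psi_{k+1}\le(1-\beta)\tilde V_k+\tfrac{49}{32}\alpha_k+\tfrac1{32}\alpha_{k-1}+\tfrac18Q_{k-1}\le(1-\beta)\Psi_k .$$
Also $\beta|\langle E_k,z_k-u^*\rangle|\le\frac m2\|z_k-u^*\|^2+\frac18\alpha_k$. Hence
$$\Psi_k\ge F(x_k)-F(u^*)\ge\tfrac m2\|x_k-u^*\|^2 .$$
The rate follows from $\Psi_0\le\frac{33}{16}mR^2$. The controller uses $\Delta+1+K(n+1)$ steps, and $s^n\le e^{-n\cos^2\theta/2}$ justifies the stated $n$. ∎

### C. Proof of Theorem 2

In this proof $s\in(0,\sin\theta]$ is a free parameter. All our hard instances have Jacobians of the form
$$A=(I-sZ)/(1-s),\qquad\|Z\|\le1. \tag{10}$$
The numerical range of such a matrix lies in the disc with center $1/(1-s)$ and radius $s/(1-s)$. Both inequalities of Assumption 1 therefore hold. We take $g(y)=Ay$, $\mathcal U=\mathbb R^N$, $u_0=0$ and $R=1$.

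**Degree.** Let $o$ be a node of degree $\Delta$, with coordinate vector $\mathbf e_o$. Let $a$ be a uniformly random unit vector supported on its neighbors. Take
$$A=2I-\mathbf e_oa^\top,\qquad\Phi=\tfrac m2\|u\|^2+m\,y(o).$$
This is (10) with $s=1/2$. Then $H=I/2+\mathbf e_oa^\top/4$ and $u^*=-\mathbf e_o/2-a/4$.

Each step reveals at most one linear functional of $a$. Suppose that $T\le\Delta/4$. We may orthonormalize the queries, adding a fresh direction whenever one is redundant. Given the first $t$ answers, the unobserved component $a_\perp$ is uniform on a centered sphere in a subspace of dimension $\Delta-t$. Induction gives $\mathbb E\|a_\perp\|^2=1-T/\Delta$ at time $T$.

By Markov's inequality, $\|a_\perp\|>1/2$ with probability at least $2/3$. In that event, the equally likely signs of $a_\perp$ give minimizers more than $1/4>2\epsilon$ apart. The average success probability is thus at most $2/3$.

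**Distance.** Suppose that the second inequality of the theorem fails for a controller with $T$ steps. Set
$$\alpha=\max\{8/D,\ 2\cos^2\!\theta/\sqrt\kappa\},\qquad J=\lceil2/\alpha\rceil,\qquad L=2J+T .$$
Then $L\le D+1$, so $\mathcal G$ contains a shortest path with nodes $1,\dots,L$.

In (10), let $(Zy)(j)=y(j-1)$ for $2\le j\le L$, and let all other rows of $Z$ vanish. Agents off the path have cost $mu^2/2$. On the path, take
$$\Phi_j(u,y)=m\big[\tfrac12u^2+\tfrac w2(u-y)^2-c(j)y\big],\qquad 0\le w\le\tfrac{\kappa-1}2,\quad\|c\|=1 .$$
These costs satisfy Assumption 2.

Put $\xi^2=(s+ws^2)/(1-s)^2$. As $s$ and $w$ vary, $\xi$ takes every positive value up to at least
$$\frac{\sqrt\kappa\sin\theta}{\sqrt2(1-\sin\theta)}\ge\frac12\sqrt\kappa\sec^2\theta\ge\frac1\alpha .$$
We can therefore choose $s$ and $w$ so that $2\xi\sinh(\alpha/2)=1$.

Let $c(j)$ be a positive multiple of $\sinh(\alpha(L+1-j))$ for $j>J+T$, and zero otherwise. We compare the instances $c$ and $-c$ under the same random seed.

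Give each agent the level $1+\operatorname{dist}(1,i)$. An output depends only on inputs at levels no larger than its own, and a message crosses at most one level per step. By induction, after $t$ steps the two histories agree at all levels up to $J+T-t$. Thus agents $1,\dots,J$ announce the same values in both instances, while the two minimizers are opposite.

It remains to bound $u^*$ on these agents. In output coordinates the path cost is $m(\frac12y^\top By-c^\top y)$, where
$$B=B_0-\frac{s^2(1+w)}{(1-s)^2}\mathbf e_L\mathbf e_L^\top,\qquad B_0=\operatorname{tridiag}(-\xi^2,\ 1+2\xi^2,\ -\xi^2).$$
Both matrices are positive definite with nonpositive off-diagonal entries, so their inverses are entrywise nonnegative. The identity $B^{-1}-B_0^{-1}=B^{-1}(B_0-B)B_0^{-1}$ then gives $y^*=B^{-1}c\ge B_0^{-1}c$ entrywise. Solving the three-term recurrence yields
$$(B_0^{-1})_{ij}=2\tanh\frac\alpha2\cdot\frac{\sinh(\alpha i)\sinh(\alpha(L+1-j))}{\sinh(\alpha(L+1))},\qquad i\le j .$$

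For $j\le J$, the entry $y^*(j)$ is a fixed nonnegative multiple of $\sinh(\alpha j)$. Hence, with $y^*(0)=0$,
$$u^*(j)=y^*(j)+\tfrac s{1-s}\big(y^*(j)-y^*(j-1)\big)\ge y^*(j).$$

Since $\alpha J\ge2$, Jensen's inequality gives $\sum_{j\le J}\cosh(2\alpha j)\ge2J$. Therefore
$$\sum_{j\le J}\sinh^2(\alpha j)\ge\frac18\sum_{j\le J}e^{2\alpha j}\ge\frac{(1-e^{-4})e^{2\alpha J}}{8(1-e^{-2\alpha})}.$$
Combining these facts,
$$\begin{aligned}
\Big(\sum_{j\le J}u^*(j)^2\Big)^{1/2}&\ge\frac{2\tanh(\alpha/2)\sum_{j\le J}\sinh^2(\alpha j)}{\sinh(\alpha(L+1))}\\
&\ge\tfrac19e^{-\alpha(T+1)}\ge\tfrac19\min\{e^{-1},\epsilon^{1/4}\}>\epsilon .
\end{aligned}$$
No seed succeeds on both instances, so one of them has success probability at most $1/2$. ∎

### D. Proof of Theorem 3

Write $X\lesssim Y$ when $X\le\Xi^cY$ for an absolute constant $c$ independent of $C$. We prove $V_k\le2mR^2$ by induction.

This bound gives $\|v_k-u_0\|\le4R$, and hence $\|\lambda_k\|\le7\ell R+\ell\delta^2\lesssim1$. Fix iteration $k$, and evaluate $A$ and $H$ at its operating point. The Jacobian of $h$ is $\Lambda$-Lipschitz, so the measured probe satisfies
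$$\|\mathcal P(w)-Hw\|\le\tfrac12\Lambda\delta\|w\|^2+2\delta. \tag{11}$$

**Identification.** Let $Y_i$ be the square matrix with columns $(H\xi_l)|_{\mathcal N_i}$. Given the past, $Y_i=\Sigma_i^{1/2}G_i$, where $\Sigma_i\succeq\Lambda^{-2}I$ and $G_i$ is a standard Gaussian matrix.

The distance of a column of $G_i$ from the span of the others has the law of $|\mathcal N(0,1)|$. It is below $\tau=\chi/(2N^2K)$ with probability at most $\tau$. The reciprocals of these distances are the row norms of $G_i^{-1}$. Also $\mathbb P(\|\xi_l\|^2>N/\tau)\le\tau$.

Outside an event of probability at most $\chi/K$, we thus have $\|Y_i^{-1}\|\lesssim1$ and $\|\xi_l\|\lesssim1$ for all $i,l$. By (11), the measured matrix satisfies $\|\hat Y_i-Y_i\|\lesssim\delta$. For large $C$, it follows that $\|\hat Y_i^{-1}\|\lesssim1$. The true and estimated rows in (3) satisfy
$$\hat a_i-a_i=a_i(Y_i-\hat Y_i)\hat Y_i^{-1},$$
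so $\|\hat A-A\|\lesssim\delta$.

**Adjoint.** As long as $\|q_j\|\le3\|\lambda_k\|+1$ for $j\le t$, the last bound and (11) show that step $t$ of (4) is the exact step plus an error with $\|f_t\|_S\lesssim\delta$. For large $C$, Lemma 1 then gives the same bound on $q_{t+1}$. The bound therefore holds throughout.

Since $s^n\le\epsilon/(60\kappa)$, we conclude, for an absolute $c$ and large $C$, that
$$\|e_k\|\le14s^n\ell R+\Xi^c\delta\le\epsilon mR/3 .$$

**Outer loop.** Use $\langle e_k,z_{k+1}-u^*\rangle\le V_{k+1}/2+\|e_k\|^2/m$ in (7). With $\beta'=\beta/(2-\beta)\ge\beta/2$, this gives
$$V_{k+1}\le(1-\beta')V_k+\beta'\cdot\tfrac29\epsilon^2mR^2 .$$
This closes the induction. With probability at least $1-\chi$,
$$\|x_K-u^*\|^2\le2V_K/m\le\big(4e^{-\beta K/2}+\tfrac49\epsilon^2\big)R^2\le\epsilon^2R^2.\qquad∎$$

### E. Proof of Theorem 4

Write $d=\Delta$. Fix $\kappa$ and $\epsilon$, and let $d\to\infty$. The $O(\cdot)$ and $o(1)$ terms below may depend on $\kappa$ and $\epsilon$, but are uniform over controllers and graphs.

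Let $X$ be a standard Gaussian vector in the space of real symmetric $d\times d$ matrices, with the Frobenius inner product. Put $W=\sqrt{2/d}\,X$, and fix a unit vector $b\in\mathbb R^d$. We use these standard facts [18].

- $\|W\|\to2$ in probability, and every moment of $\|W\|$ stays bounded.
- The spectral measure of $W$ at $b$ converges weakly in probability to the semicircle law $\sigma$ on $[-2,2]$.

The orthonormal polynomials of $\sigma$ satisfy $\pi_0=1$, $\pi_1=t$ and $\pi_{j+1}=t\pi_j-\pi_{j-1}$. Their generating function $1/(1-t\rho+\rho^2)$ gives
$$\int\frac{\pi_j(t)}{\rho+\rho^{-1}-t}\,\mathrm d\sigma(t)=\rho^{j+1},\qquad0<\rho<1. \tag{12}$$

**Step 1: the instance.** Set $\gamma=4/\kappa\le1$ and $P=(2+\gamma)I-W$. Define
$$\psi(x)=\begin{cases}\frac12x^\top Px,&x^\top Px\le1,\\[2pt] \sqrt{x^\top Px}-\frac12,&\text{otherwise.}\end{cases}$$
With probability $1-o(1)$, we have $0\preceq P\preceq6I$. Then $\psi$ is the Huber function of $P^{1/2}x$, so it is convex, $6$-smooth and $\sqrt6$-Lipschitz.

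Let $o$ be a node of degree $d$. Write $u_\circ$ and $y_\circ$ for the restrictions to its neighbors. Take
$$g(y)=2y-\tfrac15\psi(2y_\circ)\mathbf e_o,\qquad\Phi=\tfrac m2\|u\|^2+\tfrac\ell4\big(10y(o)-b^\top u_\circ\big),$$
with $\mathcal U=\mathbb R^N$ and $u_0=0$. The plant is well defined for every $W$: it has $y(o)=u(o)/2+\psi(u_\circ)/10$, and $y(i)=u(i)/2$ elsewhere. The part of $F$ that depends on $x=u_\circ$ is
$$\tfrac\ell4\big[\tfrac\gamma2\|x\|^2+\psi(x)-b^\top x\big].$$
When $0\preceq P\preceq6I$, the Jacobian has the form (10) with $s=1/2$. Assumptions 1–2 then hold with $\Lambda=5$ and $R=3\kappa$.

Define $\rho\in(0,1)$ by $\rho+\rho^{-1}=2+2\gamma$. Then $\rho\ge\max\{1/4,e^{-3/\sqrt\kappa}\}$. Let
$$x^*=\big((2+2\gamma)I-W\big)^{-1}b .$$
We have $x^{*\top}Px^*\le b^\top x^*$, which tends to $\rho<1$ in probability by (12). Hence $u^*_\circ=x^*$ and $\|x^*\|\le\kappa/4$ with probability $1-o(1)$.

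Set
$$k=\big\lfloor\tfrac1{12}\sqrt\kappa\ln(1/\epsilon)\big\rfloor,\qquad p=\pi_k(W)b .$$
Then $k\ge\frac1{24}\sqrt\kappa\ln(1/\epsilon)$, and in probability
$$\|p\|\to1,\qquad\langle x^*,p\rangle\to\rho^{k+1}\ge\epsilon^{1/4}/4. \tag{13}$$
Suppose that $T\le c\,dk$, with $c=e^{-25}/4$. We show that the controller's output is almost orthogonal to $p$.

**Step 2: the observations.** Step $t$ reveals at most $\langle x_tx_t^\top,X\rangle$, where $x_t$ is the input at the neighbors of $o$. Orthonormalize these queries, adding fresh directions when needed. We may then assume that the controller observes $\xi_t=\langle M_t,X\rangle$, where the real symmetric matrices $M_t$ are orthonormal and each is determined by the past.

Let $\mathcal F$ be generated by the random seed and $\xi_1,\dots,\xi_T$. By successive Gaussian conditioning, the $\xi_t$ are independent standard normal variables. Given $\mathcal F$, the component of $X$ orthogonal to all $M_t$ is standard Gaussian on that complement.

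**Step 3: complexification.** We use the complex representation of Wick products [19]. Let $W'=\sqrt{2/d}\,X'$ be an independent copy of $W$. Put $Z=W+\mathrm iW'$ and $W_j=\mathbb E[Z^j\mid W]$.

For a fixed matrix $B$, we have $\mathbb E[W'BW']=((\operatorname{tr}B)I+B^\top)/d$. Gaussian integration by parts in $W'$ therefore gives
$$W_{j+1}=WW_j-\Big(1+\frac jd\Big)W_{j-1}-\sum_{a=1}^{j-1}\mathbb E\Big[\frac{\operatorname{tr}Z^a}d\,Z^{j-1-a}\,\Big|\,W\Big].$$

For $a\ge1$, the variable $d^{-1}\operatorname{tr}Z^a$ has mean zero, because the law of $Z$ is invariant under multiplication by a phase. Its variance is $O(d^{-2})$ by the Gaussian Poincaré inequality. It is bounded by $\|Z\|^a$, so it tends to zero in every $L^r$, $r<\infty$. Since $W_0=I$ and $W_1=W$, induction shows that $\|W_j-\pi_j(W)\|\to0$ in every such $L^r$.

Now put
$$\zeta_t=\xi_t+\mathrm i\langle M_t,X'\rangle,\qquad Z_t=\sqrt{2/d}\sum_{t'\le t}\zeta_{t'}M_{t'} .$$
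Each $\zeta_t$ is a circular complex Gaussian variable with $\mathbb E|\zeta_t|^2=2$, independent of the seed and of $\zeta_1,\dots,\zeta_{t-1}$.

Given $\mathcal F$ and all the $\zeta_t$, the matrix $Z-Z_T$ is centered and circular Gaussian. Every nonconstant monomial in its entries has mean zero. Hence $\mathbb E[Z^kb\mid\mathcal F]=\mathbb E[Z_T^kb\mid\mathcal F]$, and
$$\big\|\mathbb E[p\mid\mathcal F]\big\|_{L^2}\le\sqrt{a_k(T)}+o(1),\qquad a_j(t):=\mathbb E\|Z_t^jb\|^2. \tag{14}$$

**Step 4: the martingale bound.** We claim that, uniformly over $t\le T$ and $j\le k$,
$$a_j(t)\le\frac{(4t/d)^j}{j!}+o(1). \tag{15}$$
Orthonormality gives $\|Z_t-Z_{t'}\|_F^2=\frac2d\sum_{t'<i\le t}|\zeta_i|^2$ for $t'\le t$. Thus $\|Z_t-Z_{t'}\|_F$ is $O(\sqrt{(t-t')/d})$ in every $L^r$. In particular, $\|Z_t\|_F$ has bounded moments.

Since $\mathbb E\zeta_t^a=0$ for all $a\ge1$, the process $Z_t^jb$ is a martingale. For $j\ge1$ it starts at zero, and its increments are
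$$\sqrt{2/d}\;\zeta_t\big(M_tZ_{t-1}^{j-1}b+\mathcal K_{t-1}M_t\big)+\mathrm{rem}_t, \tag{16}$$
where $\mathbb E\|\mathrm{rem}_t\|^2=O(d^{-2})$ and
$$\mathcal K_tM:=\sum_{a=1}^{j-1}Z_t^aMZ_t^{j-1-a}b .$$

A map $M\mapsto BMv$ has Hilbert–Schmidt norm at most $\|B\|_F\|v\|$. Every term of $\mathcal K_t$ has at least one factor $Z_t$ on the left. Consequently
$$\mathbb E\|\mathcal K_t\|_{HS}^2=O(1),\qquad\mathbb E\|\mathcal K_t-\mathcal K_{t'}\|_{HS}^2=O(|t-t'|/d).$$

Split time into blocks of length at most $\lceil\sqrt d\rceil$, with $O(\sqrt d)$ blocks in total. On the block that follows time $t'$, orthonormality of the $M_t$ gives, on every sample path,
$$\sum_t\|\mathcal K_{t-1}M_t\|^2\le2\|\mathcal K_{t'}\|_{HS}^2+2\sum_t\|\mathcal K_{t-1}-\mathcal K_{t'}\|_{HS}^2 .$$
The right side has expectation $O(1)$. Summing over blocks gives $\sum_{t\le T}\mathbb E\|\mathcal K_{t-1}M_t\|^2=O(\sqrt d)$.

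Martingale increments are orthogonal, and $\|M_t\|\le1$. Minkowski's inequality applied to (16) now yields
$$\sqrt{a_j(t)}\le\Big(\frac4d\sum_{t'=0}^{t-1}a_{j-1}(t')\Big)^{1/2}+O(d^{-1/4}).$$
Since $a_0=1$, induction on $j$ proves (15).

**Step 5: conclusion.** The choices of $c$ and $k$ give
$$\frac{(4T/d)^k}{k!}\le(4ec)^k=e^{-24k}\le\epsilon^2 .$$
By (14) and (15), $\|\mathbb E[p\mid\mathcal F]\|\le2\epsilon$ with probability at least $3/4-o(1)$.

Let $\hat x=\hat u_\circ$ if $\|\hat u_\circ\|\le\kappa/2$, and $\hat x=0$ otherwise. On the high-probability event of Step 1, this changes no successful output, because $\kappa/4+\epsilon R\le\kappa/2$.

Given $\mathcal F$, the vector $\hat x$ is fixed and the covariance of $X$ is at most the identity. The gradient of $\langle\hat x,\pi_k(W)b\rangle$ with respect to $X$ has norm $O(d^{-1/2}(1+\|W\|)^k)$. The Gaussian Poincaré inequality therefore gives
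$$\mathbb E\big|\langle\hat x,\ p-\mathbb E[p\mid\mathcal F]\rangle\big|^2=O(1/d).$$

It follows that $|\langle\hat x,p\rangle|\le\kappa\epsilon+o(1)$ with probability at least $3/4-o(1)$. Together with (13), this gives, with probability at least $3/4-o(1)$,
$$\|\hat x-x^*\|\ge\epsilon^{1/4}/4-\kappa\epsilon-o(1)>3\kappa\epsilon=\epsilon R .$$
The strict inequality holds for large $d$ because $\epsilon\le(20\kappa)^{-2}$ implies $16\kappa\epsilon^{3/4}<1$.

The average success probability is thus at most $1/4+o(1)$, while the instance is admissible with probability $1-o(1)$. For large $d$, no controller with $T\le c\,dk$ is $\epsilon$-accurate. ∎
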